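# Correlations never help a perceptron: optimality of random orthogonal patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinzato and Kabashima asked how the singular values of a pattern matrix with Haar distributed singular vectors affect the capacity of a perceptron. We answer with a comparison theorem. Consider any distribution of weights and any Lipschitz score of the direction of the vector of internal potentials. When the ratios between singular values move toward one, the quenched free energy can only increase, up to a vanishing error. No product structure, convexity or replica symmetry is assumed. For binary weights the comparison is strict: orthogonal patterns can be stored in a number that exceeds, by a positive fraction of the dimension, the number for any spectrum that is not asymptotically flat. In particular, their capacity is strictly above that of independent Gaussian patterns.

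## 1. Introduction

The capacity of a perceptron is the number of randomly labeled patterns per weight that it can classify without error. For independent patterns it is $2$ with spherical weights [1, 2]. With binary weights, Krauth and Mézard predicted $0.833$ [3]. This value was established subject to numerical conditions [4–6], and a computer-assisted verification of those conditions has been presented [7].

Shinzato and Kabashima [8] modeled correlated patterns by a matrix with Haar distributed singular vectors and a prescribed spectrum (see also [9]). Their replica calculation indicates that only the rank matters for spherical weights, whereas for binary weights orthogonal patterns raise the capacity to about $0.940$. That value comes from a replica symmetric solution which they found to be unstable. In a teacher–student setting they later suggested that orthogonalized patterns are optimal in general [10].

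Existing rigorous work does not order the spectra in the storage problem. Ma, Xu and Maleki [11] compare spectra through the state evolution of one algorithm, and the direction of the effect depends on the output function. Tropp [12] compares Haar and Gaussian matrices for convex functions. Integral geometry describes randomly oriented linear images of convex cones [13]. The recent preprints [14] are closest to our setting. They give variational formulas for the spherical perceptron with bi-orthogonally invariant disorder, for the Ising perceptron with Gaussian disorder, and for orthogonally invariant Ising spin glasses.

We show that a single ordering of spectra works for all weight sets and all scale-invariant classification rules, and that orthogonal patterns are at its top. The free energy is never evaluated. We use integration by parts on the orthogonal group, the Ghirlanda–Guerra identities [15], Panchenko's ultrametricity and synchronization theorems [16–18], and the algebra of Parisi matrices [19]. No novelty is claimed for these tools or for combining them on Haar disorder. The new step is a convexity argument: the response functions at all levels of replica symmetry breaking lie on one convex curve, and scale invariance then fixes the sign of the derivative of the free energy.

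Section 2 sets up the problem. Section 3 proves the comparison theorem and a strict version of it. Section 4 draws the consequences for capacity, and section 5 summarizes. Three appendices contain the approximation arguments.

## 2. Problem definition

There are $p$ patterns in $\mathbb R^N$, and $n=\min(p,N)$. A *spectrum* is a vector $d$ with $0\le d_1\le\dots\le d_n=1$. The patterns are the rows of
$$X=UDV,\tag{1}$$
where $D$ is the $p\times N$ diagonal matrix with entries $d_k$, and $U\in SO(p)$, $V\in SO(N)$ are independent and Haar distributed.

For $p\ne N$ this is the ensemble of [8]. For $p=N$ that ensemble is a mixture of (1) and its composition with a coordinate reflection, which can be absorbed into the weights. Multiplying the rows by random labels preserves the ensemble of [8], so we take all labels to be $+1$. A weight vector $w$ *stores* the patterns if all coordinates of $Xw$ are positive. For $p\le N$, the flat spectrum $d=\mathbf 1$ gives random orthonormal patterns.

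Let $P$ be any probability measure on the unit sphere of $\mathbb R^N$, and let $\psi$ be a function on the unit sphere of $\mathbb R^p$. The generalized Gardner volume and the free energy are
$$Z=\int\exp\Big[n\,\psi\Big(\frac{Xw}{|Xw|}\Big)\Big]P(dw),\qquad f(d)=\frac1n\,\mathbb E\ln Z .\tag{2}$$
Like the output of a perceptron, the score ignores the length of $Xw$. It need not be a sum over patterns. The simple perceptron at inverse temperature $\beta$ corresponds to
$$\psi_\beta(y)=-\tfrac\beta2|y_-|^2,\qquad (y_-)_\mu=\max(-y_\mu,0).$$

For $K\ge1$ we call the system *$K$-admissible* if
$$N/K\le p\le KN,\qquad |\psi|\le K,\qquad \psi\text{ is $K$-Lipschitz},\qquad \sum_kd_k^2\ge n/K.$$
The last condition permits rank deficiency. It excludes only spectra whose largest singular value is far above their root mean square.

We write $d\preceq d'$, and call $d'$ *more correlated* than $d$, if
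$$d'_k=\omega_kd_k\quad\text{with}\quad 0\le\omega_1\le\dots\le\omega_n=1 .$$
For positive spectra this says that every ratio of two singular values is at least as close to one for $d$ as for $d'$. We have $\mathbf 1\preceq d$ for every $d$. Partial whitening gives $d^{\,s}\preceq d$ for $0<s<1$. The question is how $f$ and the capacity behave under this order.

We will use three estimates for a uniform point $y$ on the unit sphere of $\mathbb R^p$, with $0<\epsilon,\eta<1$:
$$\mathbb P(\|y\|_1\le\epsilon\sqrt p)\le2(4\epsilon)^p,\tag{3a}$$
$$\mathbb P\big(\#\{\mu:0<\sqrt p\,y_\mu<\epsilon\}\ge\eta p\big)\le2^{p+1}\epsilon^{\eta p},\tag{3b}$$
$$\mathbb E\,e^{p\psi_\beta(y)}\le2\big(\tfrac12+(4+2\beta)^{-1/2}\big)^p.\tag{3c}$$
To obtain them, write $y=g/|g|$ with $g$ standard Gaussian and restrict to $|g|^2\le2p$. This event is independent of $y$ and has probability at least $1/2$.

## 3. Analysis

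**Theorem 1.** *For each $K$ there is a sequence $\epsilon_K(N)\to0$ such that, for all $K$-admissible systems and all $d\preceq d'$,*
$$f(d')\le f(d)+\epsilon_K(N).$$
*In particular, the flat spectrum asymptotically maximizes the free energy, for every $P$ and every $\psi$.*

The proof occupies sections 3.1–3.4.

### 3.1. Interpolation between two spectra

Appendix A reduces the theorem to proving $\limsup[f(d')-f(d)]\le0$ along sequences of the following kind.

- We have $p=N=n$.
- The indices form a fixed number of blocks $I_1,\dots,I_r$, whose sizes satisfy $n_i/n\to\pi_i>0$.
- On $I_i$, the vectors $d$ and $\omega$ take fixed positive values, which we write as $d_i$ and $e^{v_i}$.
- The gradient of $\psi$ is Lipschitz, uniformly in $n$.

For $s\in[0,1]$, let $D$ equal $d_ie^{sv_i}$ on $I_i$. Put $\lambda_i=d_i^2e^{2sv_i}$, and let $F(s)$ be the free energy. Both $\lambda_i$ and $v_i$ are nondecreasing in $i$.

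Rescale the weights so that $|w|=\sqrt n$, and set
$$z=DVw,\qquad\Delta=Uz,\qquad\phi(\Delta)=n\psi(\Delta/|\Delta|),\qquad u=U^{\mathrm T}\nabla\phi(\Delta),\qquad o=U^{\mathrm T}\mathbf 1 .$$
The vectors $z,u,o$ have length $O(\sqrt n)$. The Hessian of $\phi$ at $\Delta$ exists for almost every $U$ and has bounded operator norm, which suffices for integration by parts. Since $\phi$ is scale invariant,
$$z\cdot u=0.\tag4$$

Write $(y,y')_i=n_i^{-1}\sum_{k\in I_i}y_ky'_k$. For replicas $w^a,w^b$, let $R^{ab}$ be the block diagonal $2r\times2r$ matrix with blocks
$$\begin{pmatrix}(z^a,z^b)_i&(z^a,u^b)_i\\(u^a,z^b)_i&(u^a,u^b)_i\end{pmatrix}.$$
This is the overlap matrix of the $2r$ vectors obtained by restricting $z/\sqrt{n_i}$ and $u/\sqrt{n_i}$ to $I_i$. We also put $\zeta_i=(z,o)_i$ and $\eta_i=(u,o)_i$.

### 3.2. Replica structure

We add a small perturbation $h(w)$ to $\phi$ and denote the resulting Gibbs average by $\langle\cdot\rangle$. It depends on $(U,V,s)$, on auxiliary Gaussian variables, and on a parameter $t$ in a probability space. Appendix B proves the following.

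**Lemma 1.** *The perturbation can be chosen with two properties.*

*(i) Both $|h|$ and its Lipschitz constant in $(U,V,s)$, for the operator norm, are at most $\Xi n^{7/8}$. Here $\Xi$ is independent of $(U,V)$ and $\mathbb E\,\Xi^2=O(1)$.*

*(ii) There is $\delta_n(s,t)\ge0$ whose mean over $t$ tends to zero uniformly in $s$, such that the following holds whenever $\delta_n(s_n,t_n)\to0$. The quantities $R^{11},\zeta_i,\eta_i$ concentrate at their means under $\mathbb E\langle\cdot\rangle$, and every limit in law of $(R^{ab})$ satisfies*
$$\mathbb E\,G\,Q(R^{1,k+1})=\frac1k\,\mathbb E\,G\;\mathbb E\,Q(R^{12})+\frac1k\sum_{b=2}^k\mathbb E\,G\,Q(R^{1b}).\tag5$$
*Here $G$ is any bounded measurable function of $(R^{ab})_{a,b\le k}$. The function $Q(R)$ is any bounded measurable function of finitely many forms $y^{\mathrm T}R^{\circ j}y$, where $\circ j$ denotes the entrywise power.*

A *limit state* is a subsequence with $\delta_n(s_n,t_n)\to0$ along which $s_n$, these means and the law of the array converge. We use the following averaging principle.

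> If a bounded function $\Gamma_n(s,t)$ has $\limsup\le0$ in every limit state with $s_n$ in a given interval, then so does its average over that interval and over $t$.

Indeed, otherwise $\Gamma_n\ge c>0$ on sets of measure bounded below, and those sets contain points with $\delta_n\to0$.

By Lemma 1(i), the perturbation changes $F$ by $o(1)$, and the $s$-derivative of the perturbed free energy is
$$\mathcal D_n=\sum_i\pi_iv_i\,\mathbb E\langle(z,u)_i\rangle+o(1).\tag6$$
It therefore suffices to prove $\mathcal D:=\lim\mathcal D_n\le0$ in each limit state.

We use two results of Panchenko on exchangeable Gram arrays that have constant $R^{aa}$ and satisfy (5).

- For $a\ne b$, the matrix $R^{ab}$ is almost surely a deterministic nondecreasing function of its trace, with values in the symmetric positive semidefinite matrices ([17, Theorem 3]; see [18] for general vector spins).
- The array of traces is ultrametric, and its law is determined by the law of one entry [16, Chapter 2].

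Composing with the quantile function of the trace gives a nondecreasing path $R(x)$, $0<x<1$, of symmetric matrices. With $x,y$ independent and uniform on $(0,1)$, the triple $(R^{12},R^{13},R^{23})$ has the law of
$$\big(R(x),R(y),R(x\wedge y)\big)\quad\text{or}\quad\big(R(x),R(x),R(x\vee y)\big),\tag7$$
each with probability $1/2$. Write $R_*=R^{11}$. Since $R^{11}+R^{22}-R^{12}-R^{21}$ is positive semidefinite, so is $R_*-R(x)$.

An *entry* $a$ consists of a bounded function $a(x)$ and a diagonal value $a_*$. The product and the eigenvalues of Parisi matrices [19] are defined by
$$(a*b)(x)=a_*b(x)+b_*a(x)-\int_0^1\big[a(y)b(x\wedge y)+a(x)b(x\vee y)\big]dy,$$
$$(a*b)_*=a_*b_*-\int_0^1ab,\qquad\hat a(x)=a_*-xa(x)-\int_x^1a .$$
They satisfy, almost everywhere,
$$(a*b)(x)=\hat a(x)b(x)+a(x)\hat b(x)+xa(x)b(x)-\int_0^xab,\qquad\widehat{a*b}=\hat a\,\hat b .\tag8$$
The first formula is a rearrangement. For smooth functions, $\hat a'=-xa'$ gives $(a*b)'=\hat ab'+a'\hat b$. The two sides of the second formula therefore have equal derivatives, and they agree at $x=1$. Bounded almost everywhere approximation gives the general case.

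Let $q_i$ and $m_i$ be the entries of $R$ corresponding to $(z^a,z^b)_i$ and $(z^a,u^b)_i$. We regard the limit of $\zeta_i$ as an entry that is constant, including on the diagonal. The matrix $\hat R(x)=\int_0^1[R_*-R(x\vee y)]\,dy$ is positive semidefinite, so
$$\hat m_i(x)\ne0\ \Longrightarrow\ \hat q_i(x)>0 .\tag9$$

### 3.3. An identity from rotation invariance

**Lemma 2.** *For $Y\in\{q,m,\zeta\}$ and all $i,j$,*
$$\lambda_jY_i-\lambda_iY_j=(\lambda_i-\lambda_j)\,m_i*Y_j,\tag{10}$$
*both for the diagonal values and for almost every $x$.*

*Proof.* Assume $i\ne j$. For $k\in I_i$ and $l\in I_j$, put $\Omega=e_ke_l^{\mathrm T}-e_le_k^{\mathrm T}$. Let $\partial_{kl}$ be the vector field
$$\partial_{kl}U=\lambda_jU\Omega,\qquad\partial_{kl}V=-\sqrt{\lambda_i\lambda_j}\;\Omega V .$$
It preserves the Haar measures. Direct computation gives $\partial_{kl}\Delta=(\lambda_j-\lambda_i)z_l\,Ue_k$, and
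$$\partial_{kl}\phi=(\lambda_j-\lambda_i)u_kz_l,\qquad\partial_{kl}z_k=-\lambda_iz_l,\qquad\partial_{kl}y_l=\lambda_jy_k\quad(y=z,o).$$
For $y=u$, the last formula has the extra term $(\lambda_j-\lambda_i)H_{lk}z_l$, where $H=U^{\mathrm T}\nabla^2\phi\,U$.

For smooth $G$ and $y\in\{z,u,o\}$, expand
$$\frac1{n_in_j}\sum_{k\in I_i,\;l\in I_j}\mathbb E\,\partial_{kl}\big\langle G(R^{12})\,z^1_k\,y^2_l\big\rangle=0 .$$
With its coefficients held fixed, $\sum_{k,l}z^1_ky^2_l\partial_{kl}$ moves $U$ and $V$ at speed $O(n)$ in operator norm. Derivatives of $G$ thus contribute $O(1/n)$, and derivatives of $h$ contribute $O(n^{-1/8})$. The Hessian term is a multiple of $\sum z^1_kH^2_{lk}z^2_l/(n_in_j)$, with $H^2$ the Hessian at replica 2, and is $O(1/n)$.

The derivative of $z^1_ky^2_l$ leaves $\lambda_j(z^1,y^2)_i-\lambda_i(z^1,y^2)_j$. The derivative of the Gibbs weights leaves
$$(\lambda_j-\lambda_i)\Big[\sum_{c=1}^2(z^1,u^c)_i(z^c,y^2)_j-2(z^1,u^3)_i(z^3,y^2)_j\Big].$$
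By (7), equation (10) holds in the limit after integration against $G(R(x))$. Both sides of (10) are constant on every interval where $R$ is constant, by (8). Hence (10) holds almost everywhere. The observable $z^1_ky^1_l$, with $G=1$, gives the diagonal identity. ∎

### 3.4. Sign of the derivative

Put $\Lambda_i(\theta)=\cos\theta-\lambda_i\sin\theta$. On the open interval around $0$ where all $\Lambda_i$ are positive, define
$$T_i(\theta)=\frac{\lambda_i\sin\theta}{\Lambda_i(\theta)} .$$
Then
$$T_i'=\frac{\lambda_i}{\Lambda_i^2},\qquad(\ln T_i')'=2\tan(\theta+\arctan\lambda_i),\qquad\lambda_i+(\lambda_i-\lambda_j)T_i=\frac{\lambda_i\Lambda_j}{\Lambda_i}.\tag{11}$$

The function $\tau(\theta)=\sum_i\pi_iT_i(\theta)$ increases from $-\infty$ to $\infty$. We may therefore define $\Theta:\mathbb R\to\mathbb R$ by
$$\Theta(\tau(\theta))=\sum_i\pi_iv_iT_i(\theta).$$
We have $\Theta(0)=0$. The derivative $\Theta'$ is the mean of $v_i$ under weights proportional to $\pi_iT'_i$. With the same weights,
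$$\Theta''=\frac2{\tau'(\theta)}\,\mathrm{Cov}\big(v_i,\ \tan(\theta+\arctan\lambda_i)\big)\ge0,\tag{12}$$
because both arguments are nondecreasing in $i$. Thus $\Theta$ is convex. This is where the order $d\preceq d'$ enters.

**Lemma 3.** *For almost every $x$ there is $\theta(x)$ with $\hat m_i(x)=T_i(\theta(x))$ for all $i$. There is also $\theta_0$ such that $\hat m_i(0+)=T_i(\theta_0)$ and $m_i(0+)/T'_i(\theta_0)$ is independent of $i$.*

*Proof.* By (8) and (10),
$$\lambda_j\hat Y_i=[\lambda_i+(\lambda_i-\lambda_j)\hat m_i]\,\hat Y_j\qquad(Y=q,m).\tag{13}$$
If all $\hat m_i$ vanish, take $\theta=0$. Otherwise, (13) with $Y=m$ says that the nonzero vectors $(1+\hat m_i,\ \hat m_i/\lambda_i)$ are parallel. Write them as $\rho_i(\cos\theta,\sin\theta)$. Then $\rho_i\Lambda_i(\theta)=1$ and $\sin\theta\ne0$, so no $\hat m_i$ vanishes.

By (9) and (13), $\hat m_i/\hat m_j=\hat q_i/\hat q_j>0$. The $\rho_i$ therefore have a common sign, which we can take to be positive. This proves the first assertion.

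The limits at $0+$ exist because $R$ is monotone. The curve $T$ is closed in $\mathbb R^r$, so $\theta_0$ exists. Letting $x\downarrow0$ in (10) with $Y=m$, and using (8), gives
$$m_i(0+)[\lambda_j+(\lambda_j-\lambda_i)T_j]=m_j(0+)[\lambda_i+(\lambda_i-\lambda_j)T_i]$$
at $\theta_0$. By (11), $m_i(0+)\Lambda_i^2/\lambda_i$ does not depend on $i$. ∎

Equation (4) gives $\sum_i\pi_im_{i*}=0$. Consequently
$$\tau_0:=\tau(\theta_0)=-\sum_i\pi_i\int_0^1m_i=-\lim\frac1n\mathbb E\langle z^1\cdot u^2\rangle .\tag{14}$$

Consider the entry
$$b=\sum_i\pi_i\big(v_i-\Theta'(\tau_0)\big)m_i .$$
By (4) and (6), $b_*=\mathcal D$. By Lemma 3 and the formula for $\Theta'$, we have $b(0+)=0$. By Lemma 3 and convexity,
$$\hat b(x)=\Theta\big(\tau(\theta(x))\big)-\Theta'(\tau_0)\,\tau(\theta(x))\ \ge\ \Theta(\tau_0)-\Theta'(\tau_0)\tau_0=\hat b(0+).$$

On the other hand, the definition of $\hat b$ gives
$$\hat b(x)-\hat b(0+)=-x^2\frac{d}{dx}\Big(\frac1x\int_0^xb\Big).$$
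So $x^{-1}\int_0^xb$ is nonincreasing. It starts at $b(0+)=0$, and hence $\int_0^1b\le0$. We conclude that
$$\mathcal D=\hat b(0+)+\int_0^1b\ \le\ \Theta(\tau_0)-\tau_0\Theta'(\tau_0)=-\int_0^{\tau_0}\tau\,\Theta''(\tau)\,d\tau\ \le\ 0 .\tag{15}$$
This proves Theorem 1. ∎

### 3.5. Strict inequality for the simple perceptron

To change a capacity, the gain in (15) must survive as $\beta\to\infty$. Write $f_\beta$ for the free energy with score $\psi_\beta$, and $\mathrm{Var}(d)$ for the empirical variance of $d_1,\dots,d_n$.

**Proposition 2.** *For each $K$ there are $c>0$ and $B\ge1$ with the following property. Let $p=N$, let $\beta\ge1$ be fixed, and let $P$ be arbitrary. If $\mathrm{Var}(d)\ge1/K$ and $f_{B\beta}(d)\ge-K$, then*
$$f_\beta(\mathbf 1)\ge f_{B\beta}(d)+c-o(1),$$
*uniformly in $P$ and $d$.*

*Proof.* Replace $d$ by $\max(d,d_0)$, where $d_0=1/(4\sqrt K)$. The new spectrum precedes $d$ in our order, so Theorem 1 permits this replacement. By Appendix A, we may next pass to a block spectrum with values in $[d_0,1]$ and variance at least $1/(4K)$, at an arbitrarily small cost in $f_{B\beta}$.

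Interpolate from $\mathbf 1$ to this spectrum as in section 3.1. Write $F(s,\beta')$ for the free energy at $\beta'\in[1,B\beta]$. Theorem 1 and monotonicity in $\beta'$ give
$$-K-1\le F(s,\beta')\le0$$
for large $n$. For $s\ge1/2$, we have $\lambda_i\in[d_0^2,1]$, and the variance $\sigma^2$ of $\lambda_i$ under $\pi$ is bounded below. In the rest of this proof, named constants do not depend on $\beta'$, $r$ or $\pi$.

Define the energy $\mathcal E(w)=-\phi/n\ge0$.

**Claim.** *There is $c_1=c_1(K)>0$ such that no limit state with $s\ge1/2$ has both $|\tau_0|\le c_1$ and $\lim\mathbb E\langle\mathcal E\rangle\le c_1$.*

Suppose that both bounds hold. Since $\tau'\ge d_0^2/2$, the angle $\theta_0$ is small when $c_1$ is small. We may thus assume $\Lambda_i:=\Lambda_i(\theta_0)\in[1/2,2]$.

*Step 1: a direction that overlaps the potentials but not the forces.* The diagonal case of (10) with $Y=\zeta$, together with (11), gives $\zeta_i=\zeta\lambda_i/\Lambda_i$ for a number $\zeta$.

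We first bound $\zeta$ below. With probability tending to one, $Z\ge e^{-(K+2)n}$ and $\sup|h|\le n$. Since $\phi\le0$, estimate (3a) shows that the Gibbs mass of $\{\|\Delta\|_1\le\epsilon\sqrt n\,|\Delta|\}$ tends to zero for some $\epsilon=\epsilon(K)$. Also $|\Delta|\ge d_0\sqrt n$ and
$$n^{-1}\|\Delta_-\|_1\le\sqrt{2\mathcal E}.\tag{16}$$
For small $c_1$, it follows that
$$\sum_i\pi_i\zeta_i=\lim n^{-1}\mathbb E\langle\mathbf 1\cdot\Delta\rangle\ge\epsilon d_0/2 .$$
Hence $\zeta\ge\epsilon d_0/4$.

Now keep only the $V$-part of the vector field $\partial_{kl}$. It fixes $o$ and sends $\phi$ to $\lambda_ju_lz_k-\lambda_iu_kz_l$. Apply it to $o_ko_l$ times the logarithm of the perturbed partition function. Taking expectations and summing as in Lemma 2 gives $\lambda_j\eta_j\zeta_i=\lambda_i\eta_i\zeta_j$. Thus $\eta_i\Lambda_i$ does not depend on $i$.

Let $W=UD^2U^{\mathrm T}$. Choose $\bar\lambda$ with $\sum_i\pi_i(\lambda_i-\bar\lambda)/\Lambda_i=0$, and set $\bar\xi=(W-\bar\lambda)\mathbf 1$. In $L^2$ under $\mathbb E\langle\cdot\rangle$,
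$$\frac{\bar\xi\cdot\nabla\phi}{n}\to0,\qquad\frac{\bar\xi\cdot\Delta}{n}\to A:=\zeta\sum_i\pi_i\frac{(\lambda_i-\bar\lambda)^2}{\Lambda_i}\ge c_2(K)>0 .\tag{17}$$

*Step 2: the response of one potential.* Put $W_0=W-n^{-1}\mathrm{tr}\,W$ and $\xi=W_0\mathbf 1$. By rotation invariance, each $\xi_\mu$ converges in law to $\mathcal N(0,\sigma^2)$.

Let $L_{\mu\nu}$ be the vector field $L_{\mu\nu}U=(e_\mu e_\nu^{\mathrm T}-e_\nu e_\mu^{\mathrm T})U$. Then
$$L_{\mu\nu}\xi=L_{\mu\nu}\bar\xi=e_\mu\xi_\nu-e_\nu\xi_\mu-W_0(e_\mu-e_\nu).$$
It follows that $\sum_\nu L_{\mu\nu}\bar\xi_\nu=-n\xi_\mu$. It also follows that, in $L^2$,
$$\frac1n\sum_\nu\bar\xi_\nu L_{\mu\nu}\xi_\mu=\frac{\bar\xi\cdot\xi-\bar\xi_\mu\xi_\mu-(W_0)_{\mu\mu}\,\bar\xi\cdot\mathbf 1+(W_0\bar\xi)_\mu}{n}\to\sigma^2 .$$
Writing $\phi_\mu=\partial\phi/\partial\Delta_\mu$, we have
$$\sum_\nu\bar\xi_\nu L_{\mu\nu}\Delta_\mu=\bar\xi\cdot\Delta-\bar\xi_\mu\Delta_\mu,\qquad\sum_\nu\bar\xi_\nu L_{\mu\nu}\phi=\phi_\mu\,\bar\xi\cdot\Delta-\Delta_\mu\,\bar\xi\cdot\nabla\phi .$$

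For smooth $G$ of compact support, expand
$$n^{-2}\sum_{\mu,\nu}\mathbb E\,L_{\mu\nu}\big[\bar\xi_\nu G(\xi_\mu)\langle\Delta_\mu\rangle\big]=0 .$$
The perturbation again contributes $O(n^{-1/8})$. Using (17), we obtain
$$\frac1n\sum_\mu\mathbb E\big[(\xi_\mu G(\xi_\mu)-\sigma^2G'(\xi_\mu))\langle\Delta_\mu\rangle\big]=\frac An\sum_\mu\mathbb E\big[G(\xi_\mu)(1+\mathrm{Cov}(\Delta_\mu,\phi_\mu))\big]+o(1),\tag{18}$$
where $\mathrm{Cov}$ is the Gibbs covariance.

*Step 3: the covariances are small.* With $\varrho=|\Delta|^2/n\in[d_0^2,1]$,
$$\nabla\phi=(\beta'\Delta_-+2\mathcal E\Delta)/\varrho,\qquad\beta'|\Delta_-|^2=2n\varrho\,\mathcal E .$$
The negative parts of $\Delta^a_\mu\phi^b_\mu$ therefore sum to at most $Cn(\mathcal E^a+\mathcal E^b)$. Use (4) when $a=b$ and (14) when $a\ne b$. This gives
$$\limsup\frac1n\sum_\mu\mathbb E\,|\mathrm{Cov}(\Delta_\mu,\phi_\mu)|\le|\tau_0|+C\lim\mathbb E\langle\mathcal E\rangle\le Cc_1 .\tag{19}$$

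*Step 4: contradiction.* Equations (18) and (19) force the mean potential to grow almost linearly with $\xi_\mu$, which is incompatible with its near positivity. To make this precise, let $g_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and take $G=\chi/g_\sigma$. The smooth function $\chi$ rises from $0$ to $1$ on $[-M-1,-M]$, equals $1$ on $[-M,0]$, and falls to $0$ on $[0,1]$ in a way independent of $M$. Then
$$\xi G-\sigma^2G'=-\sigma^2\chi'/g_\sigma .$$

This function is positive only on $[0,1]$. By (16), the left side of (18) is asymptotically at most $C+C_M\sqrt{c_1}$, with $C$ independent of $M$. By (19), the right side is asymptotically at least $A(M-C_Mc_1)$. Choosing $M$ large and then $c_1$ small gives a contradiction. The claim follows.

*Conclusion.* For $|\tau|\le c_1$, the weights in (12) are comparable to $\pi_i$. Both arguments of the covariance have slope at least $1/2$ as functions of $\lambda_i$. Thus $\Theta''$ is bounded below there.

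By (15) and the claim, there is $c_3(K)>0$ such that $\mathcal D\le-c_3$ whenever the limiting energy is at most $c_1$. Since $\mathcal D\le0$ always, every limit state with $s\ge1/2$ satisfies
$$\limsup\big[\mathcal D_n+c_3-(c_3/c_1)\,\mathbb E\langle\mathcal E\rangle\big]\le0 .$$
Jensen's inequality for $\langle e^{n\mathcal E/2}\rangle$ gives
$$\mathbb E\langle\mathcal E\rangle\le2[F(s,\beta'/2)-F(s,\beta')]+o(1).$$
Apply the averaging principle on $[1/2,1]$ and Theorem 1 on $[0,1/2]$:
$$F(0,\beta')-F(1,\beta')\ge\frac{c_3}2-\frac{2c_3}{c_1}\int_{1/2}^1[F(s,\beta'/2)-F(s,\beta')]\,ds-o(1).$$

Average this over $\beta'=2^j\beta$ for $1\le j\le J$, where $J=\lceil4(K+1)/c_1\rceil$. The integrals telescope to at most $(K+1)/2$. With $B=2^J$, monotonicity in $\beta'$ gives
$$F(0,\beta)\ge F(1,B\beta)+c_3/4-o(1).$$
Take $c=c_3/5$. ∎

## 4. Examples

### 4.1. Correlated patterns vs. arbitrary weight sets

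**Corollary 3.** *Let $N/K\le p\le KN$, $d\preceq d'$ and $\sum_kd_k'^2\ge n/K$. Let $S$ be a nonempty closed set of unit weight vectors. Each of the following quantities is no larger for $d$ than for $d'$, up to an error that tends to zero uniformly for fixed $K$.*

*(a) The expected minimum over $w\in S$ of the fraction of misclassified patterns, provided $|S|\le e^{KN}$.*

*(b) The expected distance from $\{Xw/|Xw|:w\in S,\ Xw\ne0\}$ to any given nonempty closed set $\mathcal C$ of unit vectors, provided $d'_1\ge1/K$.*

*Proof.* (a) Let $\ell$ equal $1$ on $(-\infty,0]$ and $0$ on $[\epsilon,\infty)$, and be linear in between. Take $P$ uniform on $S$ and $\psi(y)=-\beta p^{-1}\sum_\mu\ell(\sqrt p\,y_\mu)$. Then $-f/\beta$ is within $K^2/\beta$ of the expected minimum of $p^{-1}\sum_\mu\ell$.

Given $\eta>0$, choose $\epsilon$ small. By (3b) and a union bound, with probability tending to one this average is within $\eta$ of the error fraction for every $w\in S$. Apply Theorem 1, and then let $\beta\to\infty$ and $\eta\to0$.

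(b) Reduce to square matrices by conditioning, as in Appendix A. The map $w\mapsto Xw/|Xw|$ is then $2K$-Lipschitz. Take $P$ uniform on an $\epsilon$-net of the weight set, and $\psi=-\beta\,\mathrm{dist}(\cdot,\mathcal C)$. Then $-f/\beta$ is within $2K\epsilon+\beta^{-1}\ln(3/\epsilon)$ of the expected distance. Apply Theorem 1, and let $\beta\to\infty$ and then $\epsilon\to0$. ∎

Part (a) covers binary, multilevel and sparse quantized weights at every load. In part (b), neither set need be convex. For instance, $\mathcal C$ may consist of the directions that correctly classify a fixed data set with fixed labels. Among randomly oriented, well conditioned linear transformations, a pure rotation then brings any weight set closest to $\mathcal C$.

### 4.2. Correlated patterns vs. binary weights

For binary weights we obtain a strict comparison for storage without any error.

**Theorem 4.** *For each $K$ there is $\delta>0$ with the following property. Consider a sequence of ensembles (1) with $N\to\infty$, $N/K\le p\le N$ and $\mathrm{Var}(d)\ge1/K$. Suppose that, with probability bounded away from zero, some $w\in\{\pm1\}^N$ stores the $p$ patterns.*

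*Then $p+\lfloor\delta N\rfloor\le N$ for large $N$. With probability tending to one, $p+\lfloor\delta N\rfloor$ random orthonormal patterns are stored by at least $e^{\delta N}$ binary weight vectors.*

*Proof.* Write $X=UDVO$, where $U,D,V$ are $p\times p$ and $O$ is an independent $p\times N$ matrix with Haar orthonormal rows. Given $O$, this is a square system whose prior is the image of the uniform measure on the cube.

On a set of matrices $O$ of probability bounded below, $Z\ge2^{-N}$ holds with conditional probability bounded below. For these $O$, the variance bound (A.1) gives
$$f_{B\beta}(d)\ge-(N/p)\ln2-o(1).$$
Proposition 2 then gives $f_\beta(\mathbf 1)\ge-(N/p)\ln2+c-o(1)$.

Since $UVO$ has the law of $O$, another use of (A.1) shows that
$$\mathcal Z_\beta:=\sum_{w\in\{\pm1\}^N}e^{p\psi_\beta(Ow/|Ow|)}\ge e^{cp/2}$$
with probability bounded below. Apply (A.1) once more, now to the rectangular flat ensemble. With $\gamma=\min\{c/(15K),1/10\}$, we obtain, for every fixed $\beta$,
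$$\mathbb P(\mathcal Z_\beta\ge e^{5\gamma N})\to1.$$

Comparing this with (3c) for large $\beta$ shows that $p\le(1-5\gamma)N$ for large $N$. Also $p/|Ow|^2\ge1/K$. After renaming $\beta$, the rows $x_\mu$ of $O$ therefore satisfy
$$\mathbb P\Big(\sum_{w}\prod_{\mu\le p}e^{-\beta(x_\mu\cdot w)_-^2}\ge e^{5\gamma N}\Big)\to1\qquad\text{for every }\beta .\tag{20}$$
Appendix C shows that this entropy suffices to make all constraints exact and to add $\lfloor\delta N\rfloor$ more. ∎

### 4.3. Gaussian patterns vs. orthogonal patterns

Let $\alpha_{\rm G}$ be the supremum of the $\alpha$ for which binary weights store $\lfloor\alpha N\rfloor$ independent Gaussian patterns with probability tending to one. Define $\alpha_{\rm orth}$ in the same way for random orthonormal patterns.

**Corollary 5.** $\alpha_{\rm orth}>\alpha_{\rm G}$.

*Proof.* We have $\alpha_{\rm G}>0$ [20, 21], and $\alpha_{\rm G}\le1$ by the first moment. Given its singular values, a Gaussian matrix is a multiple of (1).

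By the Marčenko–Pastur law and the usual bound on the operator norm, one $K$ works for all $\alpha\in[\alpha_{\rm G}/2,\alpha_{\rm G})$: the normalized spectrum has $\mathrm{Var}(d)\ge1/K$ with probability tending to one. For each such $\alpha$, some deterministic sequence of spectra therefore satisfies the hypotheses of Theorem 4. Let $\alpha\uparrow\alpha_{\rm G}$. ∎

This corollary uses no numerical input. Combined with [4, 6, 7], it gives $\alpha_{\rm orth}>0.83307$, strictly above the Krauth–Mézard value.

## 5. Summary

Within the ensemble of Shinzato and Kabashima, spreading the singular values never increases the limiting free energy of a scale-invariant classifier. This holds for every distribution of weights and at every level of replica symmetry breaking. For binary weights, every spectrum of non-vanishing variance has a strictly smaller capacity than the flat one. This proves the advantage of orthogonal over independent patterns predicted in [8], and extends it to all the competing spectra considered here.

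The argument does not determine $\alpha_{\rm orth}$, so it neither confirms nor refutes the estimate $0.940$. It also does not cover patterns with deterministic singular vectors, or spectra dominated by a few diverging singular values.

## Appendix A. Reduction to block spectra

We use concentration on the special orthogonal group [22]. Under our bounds on $p/N$, a function of $(U,V)$ that is $Cn$-Lipschitz in operator norm is subgaussian with variance proxy $O(n)$.

**Concentration and continuity.** For $K$-admissible systems,
$$\mathrm{Var}(\ln Z)\le Cn,\qquad|f(d)-f(\tilde d)|\le C\|d-\tilde d\|_\infty+o(1).\tag{A.1}$$
Indeed, at least $n/(2K)$ of the $d_k^2$ are at least $1/(2K)$. For a unit vector $w$ and small $\eta$, this gives $\mathbb P(|Xw|<\eta)\le(C\eta)^{n/(2K)}$. Fix $\eta$ so that this is at most $e^{-(2K+2)n}$.

Except with probability $e^{-n}$, such $w$ have $P$-mass at most $e^{-(2K+1)n}$. Extend $\psi$ to $\mathbb R^p$ with the same bounds, and replace $|Xw|$ in (2) by $\max(|Xw|,\eta)$. This changes $\ln Z$ by $O(e^{-n})$ outside the exceptional event, and by at most $2Kn$ on it. The modified $\ln Z$ is $Cn$-Lipschitz in $X$, which proves (A.1).

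**Square matrices.** If $p<N$, then $X$ has the law of $UDVO$, with square $U,D,V$ and an independent $O$ with Haar orthonormal rows. Condition on $O$ and push $P$ forward by $w\mapsto Ow/|Ow|$. If $p>N$, then $X$ has the law of $OUDV$, where $O$ has Haar orthonormal columns. Condition on $O$ and replace $\psi$ by $\psi\circ O$. The theorem is uniform in $P$ and $\psi$, so the square case suffices.

**Finitely many values and a smooth score.** Fix a large integer $M$, and round $d$ and $\omega$ up to positive multiples of $1/M$. This preserves the order and admissibility. By (A.1), it changes both free energies by $O(1/M)+o(1)$. The pair $(d_k,\omega_k)$ now takes $r\le2M$ values.

The Lasry–Lions regularization [23] approximates $\psi$ uniformly, to any fixed accuracy, by a function whose gradient has a dimension-free Lipschitz constant.

**Macroscopic blocks.** Suppose that $\tilde d$ arises from $d$ by changing $k\le\epsilon n$ entries from a value $a$ to a value $b$ that already occurs in $d$. We claim that
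$$f(\tilde d)\le f(d)+C\sqrt{\epsilon\ln(3/\epsilon)}+o(1),\tag{A.2}$$
where $C$ may depend on $M$.

Let $E$ be spanned by the changed coordinates and one coordinate where $d=b$. For a unit vector $e\in E$, let $D_e$ agree with $\tilde D$ on $E^\perp$ and on $e$, and equal $a$ on $E\cap e^\perp$. Then $UD_eV$ has the law of $UDV$.

Take an $\epsilon$-net of the unit sphere of $E$, with at most $(3/\epsilon)^{k+1}$ points. For every unit $w$, some net point satisfies $|(\tilde D-D_e)Vw|\le\epsilon$. Hence
$$Z(\tilde D)\le e^{C\epsilon n}\sum_eZ(D_e).$$
The maximal inequality for the subgaussian variables $\ln Z(D_e)$ gives (A.2). If $a$ still occurs in $\tilde d$, the same bound holds with $d$ and $\tilde d$ exchanged.

Finally, move $\lfloor\epsilon n\rfloor$ indices from the largest block to each other block, with $\epsilon$ small in terms of $M$ and $K$. Both free energies change arbitrarily little, and all blocks become macroscopic. A sequence violating Theorem 1 would thus yield a violating subsequence of the kind described in section 3.1.

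## Appendix B. Proof of Lemma 1

We adapt the perturbation of [16, Section 3.2] and [17, Section 5].

Let $Q_1,Q_2,\dots$ enumerate the finite products of forms $y^{\mathrm T}R^{\circ j}y$ with rational $y$. Each $Q_m(R^{ab})$ is the covariance of a Gaussian field $g_m(w)$. This field is the contraction of a standard Gaussian tensor with a fixed linear combination of tensor products of the $2r$ vectors of section 3.1. Take these tensors independent.

Let $A$ range over $\zeta_i$, $\eta_i$ and the entries of $R^{11}$. Set
$$h(w)=n^{3/8}\sum_mc_mt_m\,g_m(w)+n^{7/8}\sum_At_A\,A(w),$$
with all coordinates of $t$ independent and uniform on $[1,2]$.

The $2r$ vectors and the functions $A$ are bounded and Lipschitz in $(U,V,s)$, uniformly in $w$ and $n$. The injective norm of a Gaussian tensor of fixed order is $O(\sqrt n)$ in $L^2$. Positive numbers $c_m$ that decrease sufficiently fast therefore give (i).

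The Poincaré inequalities for $SO(n)$ and for the Gaussian measure show that the perturbed $\ln Z$ has variance $O(n)$. This remains true when any one coordinate of $t$ ranges over $[0,3]$.

Let $Y$ be the coefficient of one coordinate $t'$ in $h$. On $[0,3]$ we have $|\mathbb E\langle Y\rangle|\le Cb_n$. Here $b_n=n^{7/8}$ for $t_A$, and $b_n=n^{3/4}$ for $t_m$ by Gaussian integration by parts.

Integrating the second derivative of $\mathbb E\ln Z$ in $t'$ bounds the integrated Gibbs variance of $Y$ by $Cb_n$. Convexity in $t'$, with difference quotients of step $\epsilon\le1$, bounds the integral of $\mathbb E|\langle Y\rangle-\mathbb E\langle Y\rangle|$ by $C(\epsilon b_n+\sqrt n/\epsilon)$. Consequently
$$\int_1^2\mathbb E\big\langle|Y-\mathbb E\langle Y\rangle|\big\rangle\,dt'\le C\sqrt{b_n}\;n^{1/4}=o(b_n).$$

Define $\delta_n$ as a sum, with summable positive weights, of the quantities
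$$\min\big\{1,\ b_n^{-1}\,\mathbb E\langle|Y-\mathbb E\langle Y\rangle|\rangle\big\}.$$
If $\delta_n\to0$, each $A$ concentrates. For the coefficient $Y$ of $t_m$, we also have
$$\mathbb E\langle GY(w^1)\rangle-\mathbb E\langle G\rangle\,\mathbb E\langle Y\rangle=o(n^{3/4}).$$
Gaussian integration by parts and concentration of $R^{11}$ turn this into (5), for continuous $G$ and $Q=Q_m$. Polynomial approximation and a monotone class argument give the general case. ∎

## Appendix C. From soft to exact constraints

We deduce the conclusion of Theorem 4 from (20). The cost of one constraint is estimated in the manner of Talagrand [20], and constraints are replaced one at a time as in Nakajima and Sun [6]. The additional point is that orthogonal patterns are dependent. All constants here depend only on $\gamma$.

**Lemma 4.** *Let $H\subset\mathbb R^N$ be a uniformly random subspace of a given dimension at least $\gamma N$. For large $N$, except with probability $e^{-N}$, the following holds. Let $G$ be any probability measure on $\{\pm1\}^N$ with atoms at most $e^{-\gamma N}$, and let $x$ be uniform on the unit sphere of $H$. Then each $x\cdot w$ has density at most $C$, and*
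$$\ell:=\min\{N,\,-\ln G(x\cdot w>0)\}$$
*satisfies $\mathbb P_x(\ell>t)\le Ce^{-ct}$ for all $t\ge0$.*

*Proof.* Let $\Pi$ be the projection onto $H$. For a fixed plane, a net of its unit circle shows that $|\Pi y|\le\eta$ for some unit $y$ in the plane with probability at most $(C/\eta)(C\eta)^{\gamma N}$. Choose $\eta$ small and take a union bound over pairs of vertices. Except with probability $e^{-N}$, we have $|\Pi y|\ge\eta|y|$ on the span of every pair.

In particular, $|\Pi w|\ge\eta\sqrt N$, which gives the density bound. Moreover, the unit vectors along $\Pi w$ and $\Pi w'$ are at distance at least $\eta\sqrt{1-(w\cdot w'/N)^2}$.

Choose $q_0<1$ so that at most $e^{\gamma N/2}$ vertices $w'$ have $|w\cdot w'|>q_0N$. Then $k\ge2$ independent samples from $G$ have uniformly separated projected directions, except with probability $k^2e^{-\gamma N/2}$.

Represent $x$ as a normalized Gaussian vector in $H$. For separated directions, Sudakov's minoration and Gaussian concentration bound the probability that all $k$ samples have $x\cdot w\le0$ by $k^{-c}$. If $G(x\cdot w>0)\le1/k$, this event has conditional probability at least $1/4$. Therefore
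$$\mathbb P_x\big(G(x\cdot w>0)\le1/k\big)\le4\big(k^{-c}+k^2e^{-\gamma N/2}\big).$$
For large $t\le N$, take $k=\lfloor e^{\gamma t/8}\rfloor$. The remaining values of $t$ are immediate. ∎

Extend the patterns to a Haar orthonormal family of size $p+\lfloor\delta N\rfloor$, where $\delta\le\gamma$. Let $\mathcal L$ be the maximum of $\gamma N$ and the logarithm of the current weighted sum over the cube. Initially this sum is the one in (20).

**Making the constraints exact.** Replace the $p$ factors in (20), one at a time, by $\mathbb 1\{x_\mu\cdot w>0\}$. Each replacement can only decrease $\mathcal L$. At step $\mu$, condition on the other $p-1$ patterns, so that $x_\mu$ is uniform on the unit sphere of their orthogonal complement.

If the sum without factor $\mu$ is below $e^{\gamma N}$, the loss is zero. Otherwise its normalized terms define a measure $G$ to which Lemma 4 applies, because each term is at most one. The loss is at most
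$$\min\Big\{\ell,\ \ln\Big(1+\frac{a}{G(x_\mu\cdot w>0)}\Big)\Big\},\qquad a=\int_{x_\mu\cdot w\le0}e^{-\beta(x_\mu\cdot w)^2}\,dG .$$

The density bound gives $\mathbb E\,a\le C/\sqrt\beta$. For fixed $t$ and $N>t$, the expected loss is thus at most
$$Ce^t/\sqrt\beta+C(1+t)e^{-ct}+Ne^{-N}.$$
This is arbitrarily small if $t$, then $\beta$, then $N$ are large. The value of $\mathcal L$ after all replacements does not depend on $\beta$. Markov's inequality and (20) show that it is at least $4\gamma N$ with probability tending to one.

**Adding patterns.** Now impose the remaining $\lfloor\delta N\rfloor$ constraints successively. Outside the exceptional events of Lemma 4, each loss has conditional mean and conditional second moment at most $C$, given the earlier patterns. By Chebyshev's inequality for the associated martingale, the total loss is at most $2C\delta N$ with probability tending to one.

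For $\delta\le\gamma/(2C)$, we end with $\mathcal L\ge3\gamma N$. There are therefore at least $e^{3\gamma N}\ge e^{\delta N}$ solutions. ∎
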